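# Sample–communication trade-offs for outlier detection and generalized closeness testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ sensors holds $n\le k$ samples over $k$ symbols. Most sample the same unknown distribution, and the rest are $\delta$-far from it. We determine, up to logarithmic factors, how many bits the sensors must send to identify the outliers. Through a fusion center, the cost per sensor is $\ell=k^2/(\delta^4n\min(k,mn))$, and feedback does not reduce it. Over a broadcast channel it is $1+\ell/(\sqrt m+mn/k)$, so screening many sensors can take polynomially fewer bits in total than screening three. Both results rest on the full trade-off between the bits sent in the two directions in closeness testing with unequal sample lengths.**

## I. Introduction

Consider $m$ sensors, the $j$th holding $n$ independent samples from an unknown distribution $p_j$ over $k$ symbols. Most $p_j$ equal a typical distribution $p$, and the others satisfy $\|p_j-p\|_1\ge\delta$. Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that these outliers can be found with $n$ sublinear in $k$.

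Sensor networks are the first application named in [1], but its detector has all the samples in one place. We ask how much of the data has to move. If $p$ were known, each sensor could test itself and send one bit. Here $p$ is specified only by the other sensors' samples, and no single sensor has enough samples to learn it.

We answer the question for networks with a fusion center and for broadcast networks. As in [1], the route is through generalized closeness testing, with one sensor as the first party and the rest of the network as the second. The total number of bits they exchange does not determine the broadcast cost, because one announcement can serve all the sensors. We therefore count the two directions separately.

## II. Related work

### A. Universal outlier detection

Error exponents for a fixed alphabet are studied in [2, 3]. For at most $s\le m/12$ outliers, the detector of [1] uses $\tilde O(\delta^{-2}\max(k^{2/3}(s/m)^{1/3},\sqrt k))$ samples per sensor. Adaptive sampling for a related clustering problem is treated in [4]. We know of no earlier communication bounds for sublinear outlier detection.

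### B. Closeness testing

The sample complexity is known for equal [5, 6] and unequal [7, 8] lengths. The closest work to ours is by Andoni, Malkin, and Nosatzki [9]. For two parties with $n$ samples each, they showed that $\tilde O(k^2/(n^2\delta^4))$ bits suffice in total, and that this is tight for constant $\delta$. They left open how such trade-offs extend to tuples of distributions.

Our protocols use the $\ell_2$ statistic of [1, 6], a variant of the flattening of [8], and restriction to a random sub-alphabet as in [10].

### C. Communication lower bounds

We need to bound what a protocol learns about the overlap of two sparse random sets. This lies between set disjointness [11] and Gap-Hamming [12]. Related bounds for intersection size appear in [13, 14], and for asymmetric disjointness in [15].

Hadar, Liu, Polyanskiy, and Shayevitz [16] bounded the Fisher information per transmitted bit for unbiased bits and for Gaussians. Our Lemma 5 does so for every $2\times2$ table and separates the two directions. Its proof combines an orthogonality argument with the conditioning of [17] and the Hellinger method of [11].

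## III. Notation and mathematical model

All distributions are over $[k]$, and $n\le k$, $0<\delta\le1$. Let $L=\log_2(km)$, with $m=2$ for closeness testing. We write $f\lesssim g$ if $f\le L^{O(1)}g$, and $f\approx g$ if also $g\lesssim f$. The letter $K$ denotes absolute constants, and a *word* is $O(L)$ bits. A Poisson variable with mean $\lambda$ is written $\mathrm{poi}(\lambda)$. All parties share randomness.

**Closeness testing:** Alice has $n$ samples from $q$, and Bob has $N\ge n$ samples from $p$. They must output `same` if $p=q$ and `diff` if $\|p-q\|_1\ge\delta$. In an $(a,b)$-*protocol*, Alice always sends at most $a$ bits and Bob at most $b$ bits, over any number of rounds. The transcript determines the output.

**Outlier detection:** There are $m\ge3$ sensors with independent samples, and at most $m/3$ are outliers. The outliers need not be identically distributed. A detector must output their exact set with probability at least $2/3$.

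- In the *star* model, each sensor has a private two-way link to a center. The center has no samples and produces the output.
- In the *broadcast* model, sensors write on a common board. The board determines the next speaker and the output.

The *cost* of a detector is its worst-case total number of bits divided by $m$.

Taking $N=mn$ for outlier detection, we set in both problems
$$M=\min(N,k),\qquad \ell=\frac{k^2}{nM\delta^4}.$$

## IV. Results

### A. Upper bounds

The following hold for a sufficiently large absolute constant $C$.

*Theorem 1:* Let $n\ge L^C\ell$ and $a,b\ge1$. If
$$a+\sqrt{ab}+bn/M\ \ge\ L^C\ell,$$
then closeness testing has an $(a,b)$-protocol with error at most $0.1$.

*Theorem 2:* Let $n\ge L^C\ell$. There is a star detector in which each sensor sends one message of $\lesssim\ell$ bits and receives nothing. There is a broadcast detector of cost
$$\lesssim\ 1+\frac{\ell}{\sqrt m+mn/k}.$$

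### B. Lower bounds

Let $\delta\le1/800$, and let $n$ exceed a sufficiently large absolute constant.

*Theorem 3:* If $a,b\ge1$ and closeness testing has an $(a,b)$-protocol with error at most $0.4$, then
$$a+\sqrt{ab}+bn/M\gtrsim\ell.$$

*Corollary 4:* Every star detector has cost $\gtrsim\ell$. Every broadcast detector has cost $\gtrsim1+\ell/(\sqrt m+mn/k)$.

With $r=k/n$, the optimal **total** number of bits is therefore as follows, up to logarithmic factors.

| | $m\le r$ | $r\le m\le r^2$ | $m\ge r^2$ |
|---|---|---|---|
| Star | $r^2/\delta^4$ | $mr/\delta^4$ | $mr/\delta^4$ |
| Broadcast | $r^2/(\sqrt m\,\delta^4)$ | $\sqrt m\,r/\delta^4$ | $m+r^2/\delta^4$ |

The broadcast total decreases until $m=k/n$. For example, with $n=k^{3/4}$ and constant $\delta$, three sensors need about $k^{1/2}$ bits, while $k^{1/4}$ sensors need about $k^{3/8}$ bits altogether.

Sensors can always send all their samples, so Corollary 4 shows that $n\gtrsim\ell$ is necessary for any detector. This condition reads
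$$n\gtrsim\max\Big(\frac{k^{2/3}}{m^{1/3}\delta^{4/3}},\frac{\sqrt k}{\delta^2}\Big).$$
Theorem 2 thus covers the whole feasible range of $n\le k$ up to logarithmic factors. It also removes the factor $s^{1/3}$ from the bound of [1].

## V. Ancillary results

### A. Binary inputs

Let Alice hold $U=(U_1,\dots,U_t)$ and Bob hold $V=(V_1,\dots,V_t)$. The pairs $(U_i,V_i)\in\{0,1\}^2$ are i.i.d. with probabilities $P_{uv}+(-1)^{u+v}\epsilon$, where all $P_{uv}>0$. The marginals do not depend on $\epsilon$.

*Lemma 5:* For every $t$ and every deterministic $(a,b)$-protocol, the Fisher information $J$ of the transcript at $\epsilon=0$ satisfies
$$J\le KJ_0\Big(\frac a{\min(P_{00},P_{10})}+\frac b{\min(P_{00},P_{01})}\Big),\qquad J_0=\sum_{u,v}\frac1{P_{uv}}.$$

*Proof:* Let $\Pi$ be the transcript, $s_i=(-1)^{U_i+V_i}/P_{U_iV_i}$, and $\Psi=\sum_is_i$. Then $\mathbb E\Psi^2=tJ_0$ and $J=\mathbb E(\mathbb E[\Psi|\Pi])^2$.

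*Orthogonalization.* Let $T_i=(\Pi,U_{<i},V_{>i})$, and let $Q$ be the conditional law of $(U_i,V_i)$ given $T_i$. Define
$$H_i=\Big(\sum_{u,v}\frac1{Q_{uv}}\Big)^{-1},\qquad \xi_i=J_0H_i\frac{(-1)^{U_i+V_i}}{Q_{U_iV_i}},$$
with both equal to zero if an entry of $Q$ vanishes. Direct computation gives
$$\mathbb E[\xi_i|T_i,U_i]=\mathbb E[\xi_i|T_i,V_i]=0,\qquad \mathbb E\,\xi_is_i=\mathbb E\,\xi_i^2=J_0^2\,\mathbb EH_i.$$

Given $(U_{\le i},V_{>i})$, the remaining inputs $U_{>i}$ and $V_{\le i}$ are independent. They stay independent given $\Pi$, since the inputs producing a transcript form a rectangle. Hence $\mathbb E[\xi_i|\Pi,U,V_{>i}]=0$. Symmetrically, $\mathbb E[\xi_i|\Pi,U_{<i},V]=0$.

It follows that $\xi_i$ is orthogonal to every function of $\Pi$, and to $s_j$ and $\xi_j$ for all $j\ne i$. Bessel's inequality for $\Psi$ and the orthogonal family $\mathbb E[\Psi|\Pi],\xi_1,\dots,\xi_t$ yields
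$$J\le J_0\sum_i(1-J_0\,\mathbb EH_i).\tag{1}$$

*One coordinate.* Fix $i$. Let $r_{uv}(\tau)=\Pr(T_i=\tau\mid U_i=u,V_i=v)$ and $\kappa_{uv}=1/(J_0P_{uv})$, so that $\sum\kappa_{uv}=1$. The rectangle property gives $r_{00}r_{11}=r_{10}r_{01}$. By Bayes' rule,
$$J_0\,\mathbb EH_i=\sum_\tau G(r(\tau)),\qquad G(r)=\Big(\sum_{u,v}\frac{\kappa_{uv}}{r_{uv}}\Big)^{-1}.$$
We claim that
$$\begin{aligned}G(r)\ge{}& r_{00}+(\kappa_{10}+\kappa_{11})(r_{10}-r_{00})+(\kappa_{01}+\kappa_{11})(r_{01}-r_{00})\\&-K\big[(\sqrt{r_{10}}-\sqrt{r_{00}})^2+(\sqrt{r_{01}}-\sqrt{r_{00}})^2\big].\end{aligned}$$

If $r_{00}=0$, the right side is nonpositive. Otherwise, by homogeneity we may take $(r_{00},r_{10},r_{01},r_{11})=(1,x,y,xy)$. On $[1/2,2]^2$ the claim is Taylor's theorem at $(1,1)$, since the second derivatives are bounded uniformly in $\kappa$. Outside this square the bracket is at least a constant times $1+x+y$, so the right side is nonpositive for large $K$.

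Summing over $\tau$ cancels the linear terms:
$$1-J_0\,\mathbb EH_i\le K\big(\|\sqrt{r_{10}}-\sqrt{r_{00}}\|_2^2+\|\sqrt{r_{01}}-\sqrt{r_{00}}\|_2^2\big).\tag{2}$$

*Counting bits.* KL divergence dominates squared Hellinger distance, so
$$I(U_i;T_i|V_i)\ge\tfrac12\min(P_{00},P_{10})\,\|\sqrt{r_{10}}-\sqrt{r_{00}}\|_2^2.$$
Since the pairs are independent,
$$\sum_iI(U_i;T_i|V_i)\le\sum_iI(U_i;\Pi|U_{<i},V)=I(U;\Pi|V)\le a.$$
Likewise $\sum_iI(V_i;T_i|U_i)\le b$, which controls the second term of (2). Substituting in (1) proves the lemma. ∎

For laws $P,P'$ of a discrete pair, let $D(P,P')$ be the supremum, over deterministic $(a,b)$-protocols run on $k$ i.i.d. pairs, of the total variation distance between the two transcript laws. It satisfies the triangle inequality and $D(P,P')\le k\|P-P'\|_1$. By averaging, it also bounds the difference in output probabilities of randomized protocols.

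*Lemma 6:* Suppose $P'-P$ equals $(-1)^{u+v}\epsilon$ on four cells $(x_u,y_v)$, $u,v\in\{0,1\}$, and vanishes elsewhere. Let $c_{uv}>0$ be the smaller of the two probabilities of $(x_u,y_v)$. Then
$$D(P,P')^2\le\frac{K\epsilon^2}{\min_{u,v}c_{uv}}\Big(\frac a{\min(c_{00},c_{10})}+\frac b{\min(c_{00},c_{01})}\Big).$$

*Proof:* Condition on which pairs fall in the four cells, and on the values of all other pairs. This information has the same law under $P$ and $P'$, and what remains is a protocol on i.i.d. binary pairs. Along the segment from $P$ to $P'$, the derivative of any transcript event's probability is at most the square root of the Fisher information. Integrate the bound of Lemma 5. The total mass of the four cells cancels. ∎

### B. Poisson sampling

We describe the protocols with Poisson sample sizes, so that symbol counts are independent. They use $O(L)$ rounds with fresh samples. To stay within the sample budget, we run them with $n$ and $M$ divided by $KL$. This preserves $M/n$ and multiplies $\ell$ by $O(L^2)$, which the theorems absorb. A round is aborted if a party draws more than its share of samples. Since $n\ge L^C$, Poisson tail bounds and a union bound give this event probability at most $0.01$.

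## VI. Communication-efficient closeness test

**Algorithm** WEIGHTED TEST

Let $\rho=C_1L^2\ell/n\le1$ for a large constant $C_1$, and $\tau=n^2\rho\delta^2/(1600kL)$. Let $h\in[n,M]$ be such that $M/h$ is a power of two.

**Input:** independent counts $X_i\sim\mathrm{poi}(nq(i))$ and $Y_i\sim\mathrm{poi}(np(i))$, and an independent *pool* with $\mathrm{poi}(R_i)$ copies of each symbol $i$, where $R_i\ge Mp(i)/2$ and $\sum_iR_i\le M$.

1. Using shared randomness, put each symbol in $S$ independently with probability $\rho$.
2. Give each pool sample a *tag*: a uniform number in $(0,1)$, rounded up to the set $\{2^{-j}:0\le j\le\lceil\log_2k\rceil\}$. Let $w_i$ be the smallest tag of symbol $i$, or $1$ if it has none.
3. Check the following conditions.
   - `C1`: an estimate of $\|X-Y\|_2^2$, correct within a factor of two with probability $0.99$, is at most $400n$.
   - `C2`: at most $100\rho n^2/h$ symbols $i\in S$ have both $X_i\ge2$ and $w_i>h/M$.
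   - `C3`: $Z=\sum_{i\in S}w_i\big((X_i-Y_i)^2-X_i-Y_i\big)\le\tau$.
4. Output `same` if all three hold, and `diff` otherwise.

### A. Outline

Condition `C1` catches differences concentrated on a few symbols, which $S$ might miss. It needs only linear sketches of $X$ and $Y$ of $O(1)$ words [18].

The weights suppress the noise from likely symbols. We define them by minima, in the spirit of [19], because the minimum over a scattered pool can be found with few announcements.

A term of $Z$ vanishes unless $Y_i\ge1$ or $X_i\ge2$, so few weights are needed. Weights up to $h/M$ are announced in advance, and the rest are supplied on request. Condition `C2` limits the number of requests.

### B. Proof of Theorem 1

*Lemma 7:* WEIGHTED TEST has error at most $0.05$.

*Proof:* Before rounding, $w_i$ is an exponential variable of rate $R_i$ truncated at $1$. Hence $\mathbb Ew_i\le2/R_i+1/k$. The reciprocal of a tag has mean at most $L+1$, so $\mathbb E[1/w_i]\le1+R_i(L+1)$. By Markov's inequality, each of
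$$\sum_{i\in S}w_ip(i)^2\le\frac{500\rho}M,\qquad\sum_{i\in S}\frac1{w_i}\le200\rho kL\tag{3}$$
holds with probability at least $0.99$.

Given $S$ and $w$, the mean of $Z$ is $\mu=n^2\sum_Sw_i(p(i)-q(i))^2$. For independent Poisson variables $A,B$ with means $x,y$, the variance of $(A-B)^2-A-B$ is $2(x+y)^2+4(x+y)(x-y)^2$ [1, Lemma 7]. Therefore $\mathrm{Var}\,Z\le2v+4\mu\sqrt v$, where the first bound in (3) gives
$$v=n^2\sum_Sw_i^2(p(i)+q(i))^2\le\frac{4000n^2\rho}M+2\mu.$$
By the choice of parameters, $n^2\rho/M=1600^2\tau^2/C_1$ and $\tau\ge C_1/1600$. For large $C_1$, Chebyshev's inequality thus gives
$$|Z-\mu|<\tfrac12\max(\mu,\tau)\tag{4}$$
with conditional probability at least $0.99$.

*Case $p=q$.* Here $\mathbb E\|X-Y\|_2^2=2n$, so `C1` fails with probability at most $0.02$. The count in `C2` has mean at most
$$\rho\sum_i\tfrac12n^2p(i)^2e^{-hp(i)/2}\le\rho n^2/h,$$
so `C2` fails with probability at most $0.01$. Since $\mu=0$, `C3` fails with probability at most $0.02$.

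*Case $\|p-q\|_2^2\ge2000/n$.* With probability at least $0.99$, the vector $X-Y$ is within $\sqrt{200n}$ of its mean. Then $\|X-Y\|_2^2>800n$. So `C1` fails with probability at least $0.98$.

*Case $\|p-q\|_1\ge\delta$ and $\|p-q\|_2^2<2000/n$.* The sum $\sum_S|p(i)-q(i)|$ has mean at least $\rho\delta$ and variance at most $2000\rho/n$. Since $n\rho\delta^2\ge C_1$, it exceeds $\rho\delta/2$ with probability at least $0.99$. Cauchy–Schwarz and (3) then give $\mu\ge2\tau$, and (4) gives $Z>\tau$. So `C3` fails with probability at least $0.96$. ∎

Alice draws $X$, and Bob draws $Y$ and a pool with $R_i=Mp(i)$. They can run the test in two ways.

*First protocol.* Alice sends her sketch and her nonzero counts on $S$, of which there are at most $\rho n$ in expectation. Bob announces the verdict.

*Second protocol.* Bob sends his sketch and two lists:

- his nonzero counts on $S$ with their weights, at most $\rho n$ in expectation;
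- the pool samples in $S$ with tag at most $h/M$, together with their tags, at most $\rho h$ in expectation.

Alice checks `C1` and `C2`. If they hold, she requests the weights of the symbols counted in `C2`, computes $Z$, and announces the verdict.

In both protocols we abort if a list exceeds $100$ times the stated bound on its mean. The total error is at most $0.1$.

The first protocol costs Alice $\lesssim\ell$ bits and Bob one bit. The second costs Bob $\lesssim\ell h/n$ bits. Alice sends only the verdict if $h=M$ or $100\rho n^2/h<1$, and otherwise she sends $\lesssim\ell n/h$ bits.

Now consider the largest of $a$, $\sqrt{ab}$, and $bn/M$. If it is $a$, use the first protocol. If it is $bn/M$, use the second with $h=M$. Otherwise $n\sqrt{b/a}\in[n,M]$, and we use the second with $h$ within a factor of two of this value. ∎

## VII. Communication-efficient outlier detector

We now prove Theorem 2. In each round, every sensor draws $\mathrm{poi}(n)$ test samples and contributes $\mathrm{poi}(M/m)$ further samples to the pool. Then
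$$R_i=\frac Mm\sum_jp_j(i)\ge\frac{Mp(i)}2,\qquad\sum_iR_i=M,$$
so Lemma 7 applies even though the pool contains samples from outliers.

A uniformly random sensor, the *anchor*, supplies $Y$ and is marked `same`. Every other sensor is tested against it, with common $S$, weights, and sketch randomness.

The anchor is typical with probability at least $2/3$, and aborts will have probability at most $0.05$. So each sensor is misclassified in a round with probability below $0.44$. Taking majorities over $O(\log m)$ independent rounds classifies all sensors correctly with probability at least $2/3$.

### A. Star model

Each sensor sends its sketch. For each symbol of $S$ that it holds, it also sends its test count and its smallest tag. The center can then run all the tests.

A sensor has $O(n)$ samples. Given them, the number of symbols it reports is binomial with mean $O(\rho n)$. Since $\rho n\ge C_1L^2$, a Chernoff bound shows that all $m$ messages have $O(\rho n)$ words with probability at least $0.99$. A sensor with a longer message signals an abort instead. Each sensor thus sends $\lesssim\ell$ bits.

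### B. Broadcast model

A round has five steps.

1. Each sensor posts its pool samples in $S$ with tag at most $h/M$, and their tags. The round aborts if there are more than $100\rho h$ in total.
2. The anchor posts its sketch and its nonzero counts on $S$. The round aborts if there are more than $100\rho n$.
3. Every other sensor checks `C1` and `C2`. If they hold, it posts the symbols counted in `C2`.
4. The sensors speak in turn. For each symbol posted in steps 2 and 3, a sensor posts its smallest tag if this is smaller than every tag already posted for that symbol.
5. Each sensor now knows the weights it needs, and posts its verdict.

There are at most $L+1$ tag values, so each symbol gets at most $L+1$ replies in step 4. The round therefore uses
$$\lesssim m+\rho h+m\rho n^2/h$$
bits, and the last term is absent when $h=M$.

If $\sqrt m\le k/n$, take $h$ within a factor of two of $n\sqrt m$, for a total of $\lesssim m+\ell\sqrt m$. Otherwise take $h=M$, for a total of $\lesssim m+\ell k/n$. Dividing by $m$ proves Theorem 2. ∎

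## VIII. Lower bounds

### A. Proof of Theorem 3

It suffices to show that
$$ah/n+bn/h\gtrsim\ell\quad\text{for every }h\in[n,M].\tag{5}$$
Indeed, at the point of $[n,M]$ nearest to $n\sqrt{b/a}$, the left side is at most $2(a+\sqrt{ab}+bn/M)$.

As in [7, 8], we perturb *light* symbols and add *masking* symbols that Bob cannot always tell from light ones. The perturbation gives Alice a few extra repeated symbols. We hide these among repeats of *decoy* symbols, which Bob recognizes and she does not. We also perturb some *balancing* symbols so that the law of her counts is almost unchanged, using moment matching in the style of [20]. A ladder of decoy levels lets us pass between the two hypotheses by small applications of Lemma 6.

**Parameters.** Fix $h$ and put
$$\nu=\frac{8n}k,\quad\alpha_0=\frac{8n}M,\quad\beta_0=\frac{128n}h,\quad\gamma=800\delta,\quad\Delta=\nu^2\gamma^2.$$
Then $\nu\le\alpha_0\le\beta_0/16\le8$. Define
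$$\eta=\nu\gamma^2\sqrt{\frac a{\alpha_0\beta_0}+\frac{b\beta_0}{\alpha_0}}.$$
Since $\eta^2\approx(ah/n+bn/h)/\ell$, we assume for contradiction that $\eta\le L^{-C_2}$ for a large constant $C_2$. No implied constant below depends on $C_2$. As $a\ge1$,
$$\Delta\le\eta\nu\beta_0\le128\eta\nu.\tag{6}$$

Let $\beta_s=2^s\beta_0$ for $0\le s\le t$, where $t=O(L)$ is the first index with $\beta_t\ge10^4$. Choose $d=O(L)$ with $2\cdot32^d/d!\le1/(100k)$. Let
$$z_j=16\sin^2\frac{(2j-1)\pi}{4d},\qquad1\le j\le d,$$
be the Chebyshev nodes of $[0,16]$. They satisfy $z_1\ge4/d^2$ and $z_{j+1}\le9z_j$.

**The two hypotheses.** Each symbol $i$ independently receives a type, which determines a rate $\lambda_i$.

| Type | Rate | Probability |
|---|---|---|
| masking | $\alpha_0$ | $\nu/(8\alpha_0)$ |
| decoy $s$, for $0\le s\le t$ | $\beta_s$ | $\nu/(8(t+1)\beta_s)$ |
| balancing $j$, for $1\le j\le d$ | $z_j$ | $\nu/(128d)$ |
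| light | $\nu$ | the remainder, $\sigma\ge11/16$ |

Let $p\propto\lambda$ and $q\propto\lambda'$. Under the null, $\lambda'=\lambda$. Under the alternative, each light symbol has $\lambda_i'=\nu(1\pm\gamma)$ with an independent fair sign. Masking and decoy rates are unchanged.

To specify the balancing rates, define
$$\mathcal A F=\sigma\big[\tfrac12F(\nu+\gamma\nu)+\tfrac12F(\nu-\gamma\nu)-F(\nu)\big].$$
Let $e_j$ be the Lagrange basis polynomials for the nodes $z_j$, and let $\mu_j=\mathcal Ae_j$. Since $\sum_je_j=1$, we have $\sum_j\mu_j=0$.

With Chebyshev polynomials $T_u$ rescaled to $[0,16]$, we have $e_j=\frac1d(1+2\sum_{u=1}^{d-1}T_u(z_j)T_u)$. So $|e_j|\le2$ on that interval, and Markov's polynomial inequality gives $|e_j''|\le d^4$. Hence $|\mu_j|\le d^4\Delta$.

Let $F_j=\mu_1+\dots+\mu_j$ for $j<d$. If $F_j>0$, assign $\lambda'=z_{j+1}$ to probability mass $F_j$ of type balancing $j$. If $F_j<0$, assign $\lambda'=z_j$ to mass $|F_j|$ of type balancing $j+1$. This is done independently for each symbol. Since $|F_j|\lesssim\Delta$, (6) shows that at most half of any type moves. The net change in the probability of rate $z_j$ is $-\mu_j$.

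**Reduction.** Give Alice independent counts $\mathrm{poi}(\lambda_i')$ and Bob independent counts $\mathrm{poi}(\lambda_iN/n)$.

We have $\mathbb E\lambda_i\le2\nu$. Under the alternative, with probability at least $0.98$, we have $\sum\lambda_i\le200k\nu$ and at least $k/4$ light symbols receive each sign. For any ratio $c>0$ of the normalizing constants,
$$|1-c(1+\gamma)|+|1-c(1-\gamma)|\ge\max(2c\gamma,2|1-c|)\ge\gamma.$$
Pairing light symbols of opposite signs then gives $\|p-q\|_1\ge\gamma/800=\delta$.

Under either hypothesis, both total rates are at least $4n$ with high probability. So with probability at least $0.98$, the parties have at least $n$ and $N$ samples. They order these at random, keep the first $n$ and $N$, and run the closeness protocol. This distinguishes the hypotheses with error at most $0.44$.

We now replace Bob's count by a *label*. If $N\le k$, a light or masking symbol that he has not seen is labeled "?". In every other case the label is the type. From the labels Bob can generate counts with the correct joint law, by the same rule under both hypotheses.

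Let $P_0,P_1$ be the two laws of (Alice's count, Bob's label) for one symbol. We view them as tables with rows $x=0,1,\dots$ and one column per label. We have shown that
$$D(P_0,P_1)\ge0.12.\tag{7}$$

**The difference between the tables.** Let $f_x(\lambda)=e^{-\lambda}\lambda^x/x!$ and $g(x)=\mathcal Af_x$. A light symbol is labeled "light" with probability $\omega$, where $\omega=1-e^{-8N/k}$ if $N\le k$ and $\omega=1$ otherwise. In both cases $\omega\approx M/k=\nu/\alpha_0$.

The table $P_1-P_0$ equals $\omega g$ in column "light", $(1-\omega)g$ in column "?", and some $g_j$ in column "balancing $j$". It vanishes elsewhere, and each column sums to zero. From $f_x''=f_{x-2}-2f_{x-1}+f_x$ and $z_{j+1}\le9z_j$,
$$|g(x)|\le K\Delta\frac{(x+1)^2(2\nu)^{\max(x-2,0)}}{x!},\qquad|g_j(x)|\lesssim\Delta\frac{(9z_j)^x}{x!}.\tag{8}$$

Also $\sum_jg_j(x)=-\sum_j\mu_jf_x(z_j)$. For any choice of signs, $F=\sum_x\pm f_x$ satisfies $|F^{(d)}|\le2^d$. Its interpolation error on $[0,16]$ is therefore at most $32^d/d!$. Applying $\mathcal A$ to this error gives
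$$\Big\|g+\sum_jg_j\Big\|_1\le\frac{2\cdot32^d}{d!}\le\frac1{100k}.\tag{9}$$

**A path from $P_0$ to $P_1$.** To *transfer* a zero-sum vector $\phi$ means to subtract it from one column and add it to another. We do this by one swap as in Lemma 6 for each $x\ge1$, on rows $0$ and $x$ with $|\epsilon|=|\phi(x)|$. The resulting tables converge in $\ell_1$, hence in $D$. Starting from $P_0$:

1. Transfer $\omega g$ from decoy $0$ to "light". If $N\le k$, also transfer $(1-\omega)g$ from decoy $0$ to "?".
2. For $s=0,\dots,t-1$, transfer $g$ from decoy $s+1$ to decoy $s$.
3. For each $j$, transfer $g_j$ from decoy $t$ to balancing $j$.

The final table differs from $P_1$ only by $-g-\sum_jg_j$ in column decoy $t$. By (9), its $D$-distance from $P_1$ is at most $0.01$.

Say that a column has *level* $\alpha$ and *weight* $\theta$ if its entry in row $x$ is $\gtrsim\theta\nu\alpha^{x-1}/x!$, uniformly in $x\ge0$. In $P_0$, the columns "?", decoy $s$, and balancing $j$ have weight $1$ and levels $\alpha_0$, $\beta_s$, and $z_j$. For "?", this holds because Bob misses a masking symbol with probability $e^{-8}$. Column "light" has level $\nu$ and weight $\omega$.

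These bounds persist along the whole path, for the following reasons.

- In row $0$, these entries are $\gtrsim\nu$ and change by $\lesssim\Delta\lesssim\eta\nu$.
- In rows $x\ge1$ of a non-decoy column, an entry equals its value in $P_0$ or in $P_1$. The latter is at least $e^{-8}/2$ times the former.
- In rows $x\ge1$ of decoy $s$, the change is $\lesssim\eta\nu\beta_s^{x-1}/x!$. This follows from (6) and (8), using $2\nu\le\beta_0/8$ and, for decoy $t$, $9z_j\le\beta_t$.

**The length of the path.** Each transfer goes from a column of level $\beta$ and weight $1$ to a column of level $\alpha$ and weight $\theta\le1$, where $\alpha\le\beta\le2\cdot10^4$ and $\alpha\lesssim\theta\beta$. Apply Lemma 6 with $x_0=0$, $x_1=x$, and $y_0$ the first of these columns. Since $\beta^x/x!\le e^\beta=O(1)$,
$$\min(c_{00},c_{10})\gtrsim\frac{\nu\beta^{x-1}}{x!},\quad\min(c_{00},c_{01})\gtrsim\frac\nu\beta,\quad\min_{u,v}c_{uv}\gtrsim\frac{\theta\nu\alpha^{x-1}}{x!}.$$
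The $D$-length of the transfer is therefore
$$\lesssim\sum_{x\ge1}\frac{|\phi(x)|\,x!}{\nu\sqrt\theta}\sqrt{\frac a{(\alpha\beta)^{x-1}}+\frac{b\beta}{\alpha^{x-1}x!}}.\tag{10}$$

In steps 1 and 2 we have $|\phi|\le\theta|g|$, $\alpha\ge\nu$, and $\beta\ge16\nu$. Thus $4\nu^2/(\alpha\beta)\le1/4$ and $4\nu^2/\alpha\le32$. After inserting (8), the terms with $x\ge2$ sum to at most a constant times the term $x=2$. The term $x=1$ obeys the same bound, because $\alpha,\beta=O(1)$. So (10) is
$$\lesssim\nu\gamma^2\sqrt{\frac\theta\alpha\Big(\frac a\beta+b\beta\Big)}.$$
In step 1, $\beta=\beta_0$ and $\theta/\alpha\lesssim1/\alpha_0$. In step 2, the expression under the root is $a/(2\beta_s^2)+2b$. In both cases the length is $\lesssim\eta$.

In step 3, (8) bounds the $x$th term of (10) by
$$\lesssim\nu\gamma^2\Big[\sqrt a\,(81z_j/\beta_t)^{(x-1)/2}+\sqrt{b/x!}\,(81z_j)^{(x-1)/2}\Big].$$
Since $z_j\le16$ and $81z_j/\beta_t<1/4$, the sum is $\lesssim\nu\gamma^2\sqrt{a+b}\lesssim\eta$.

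There are $O(L)$ transfers, so $D(P_0,P_1)\le0.01+L^{O(1)}\eta$. For large $C_2$ this contradicts (7). This proves (5) and Theorem 3. ∎

### B. Proof of Corollary 4

Take a detector of cost $c$, and a closeness instance with $N=(m-1)n$. Replacing $mn$ by $(m-1)n$ changes $M$ and $\ell$ by at most a factor of two.

Alice simulates a uniformly random sensor $j$, and Bob simulates the rest of the network. They output `diff` if $j$ is declared an outlier. They also stop and output `diff` if the load of $j$ is about to exceed $20c$. Here the load is the traffic on its link in the star model, and the number of bits it writes in the broadcast model.

If $p=q$, the execution is independent of $j$, so they stop early with probability at most $1/20$. If $\|p-q\|_1\ge\delta$, stopping early gives the right answer. The error is thus at most $1/3+1/20<0.4$. This is impossible if Alice never speaks, so $c\ge1/20$.

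In the star model we have obtained a $(20c,20c+1)$-protocol, and Theorem 3 gives $c\gtrsim\ell$.

In the broadcast model we have obtained a $(20c,mc+1)$-protocol, and Theorem 3 gives $c(\sqrt m+mn/M)\gtrsim\ell$. Since $mn/M\le1+mn/k$, the corollary follows. ∎

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Sublinear algorithms for outlier detection and generalized closeness testing," *ISIT*, 2014.

[2] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *ISIT*, 2013.

[3] B. C. Geiger, T. Koch, J. Mihaljević, and M. Toller, "Universal outlier hypothesis testing via mean- and median-based tests," arXiv:2601.00712, 2026.

[4] G. Kumar, Y. Pote, and J. Scarlett, "A distribution testing approach to clustering distributions," arXiv:2512.08376, 2025.

[5] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing that distributions are close," *FOCS*, 2000.

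[6] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," *SODA*, 2014.

[7] B. B. Bhattacharya and G. Valiant, "Testing closeness with unequal sized samples," *NeurIPS*, 2015.

[8] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *FOCS*, 2016.

[9] A. Andoni, T. Malkin, and N. S. Nosatzki, "Two party distribution testing: communication and security," *ICALP*, 2019.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," *COLT*, 2019.

[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[12] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

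[13] D. P. Woodruff and Q. Zhang, "An optimal lower bound for distinct elements in the message passing model," *SODA*, 2014.

[14] R. Pagh, M. Stöckel, and D. P. Woodruff, "Is min-wise hashing optimal for summarizing set intersection?" *PODS*, 2014.

[15] M. Pătraşcu, "Unifying the landscape of cell-probe lower bounds," *SIAM J. Comput.*, 2011.

[16] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[17] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *STOC*, 2010.

[18] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[19] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, 1985.

[20] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.
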